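\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\Sol}{SOL}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hd}{\mathcal{H}}
\newcommand{\Po}{\mathcal{P}}
\newcommand{\Ri}{\mathcal{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{Quantitative genericity of the $R_0$-property\\ of polynomial variational inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how far a perturbation of size $\sigma\le 1/2$ can move the leading term of a polynomial variational inequality from the set where the $R_0$-property fails. The leading term has degree $d$ and norm at most one, and there are $n\ge2$ variables. First, we show that the distance $(c_d\sigma)^{n-1}$ can be reached for every unbounded closed convex constraint set. Second, we construct polyhedral cones, depending on $\sigma$, which show that this bound is optimal up to the constant $c_d$ and a factor $\log(1/\sigma)$. Third, we prove that no bound polynomial in $\sigma$ and $1/n$ holds even on the nonnegative orthant. For fixed $d$ and large $n$, there is a ball of radius $n^{-15d}$ all of whose members lie within $n^{-\Omega(\log n)}$ of a non-$R_0$ map. The case $d=1$ is the linear complementarity problem.
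\end{abstract}

\section{Introduction}

The stability of a polynomial variational inequality depends on a homogeneous complementarity problem, formed by the asymptotic cone of the constraint set and the leading term of the map \cite{GoSo,Hieu}. The inequality has the $R_0$-property when this problem has only the zero solution. Hieu \cite{Hieu} proved that the property is open and that it makes the solution map locally bounded and upper semicontinuous. He also proved that it is generic when the constraints are convex polynomials and the asymptotic cone satisfies the linear independence constraint qualification \cite[Theorem 5.1]{Hieu}. The case of the orthant is treated in \cite{Hieu19}.

Thus a small perturbation restores the $R_0$-property. How useful this is depends on the distance from the perturbed leading term to the non-$R_0$ maps, which we call its \emph{margin}. On a cone, the reciprocal of a small margin is exactly the bound on solutions whose existence is asserted in \cite[Proposition 3.1]{Hieu}; see Proposition \ref{size} below.

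For several related problems, a perturbation of size $\sigma$ gives a condition number polynomial in the dimension and $1/\sigma$. Examples are linear equations \cite{SST}, linear inequalities \cite{AB,DST} and diagonalization \cite{BKMS}. The negative examples in \cite{DST,SST} restrict the perturbation to preserve zero entries. For general algebraic sets of ill-posed data there are tube estimates \cite{BCL}. These depend on the degree of the set, so they give no bound that is uniform over convex cones.

In this paper, we study how far Hieu's genericity theorem can be made quantitative. Let the leading term have degree $d$ and norm at most one, and let $n\ge2$ and $\sigma\le1/2$. First, we remove both of his assumptions on the closed convex constraint set and show that a margin $(c_d\sigma)^{n-1}$ is always attainable. Second, we give a polyhedral cone, depending on $\sigma$, and a map for which no perturbation attains more than $(A_d\sigma)^{n-1}\log(1/\sigma)$. For fixed $d$ and odd $n$, a cone with polynomially many facets already forces a margin of at most $2^{-n}$ on a ball of inverse polynomial radius. Third, we consider the orthant, which satisfies Hieu's assumptions. For $2^{-n^{1/4}}\le\sigma\le n^{-15d}$, we construct a map for which no perturbation attains more than $\sigma^{(\log_2n)/(200d)}$.

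Our examples withstand \emph{every} perturbation of the given size, whether random or designed. We are not aware of earlier examples of this kind for complementarity problems, even linear ones. The proof for the orthant borrows the repeated Cauchy--Schwarz argument that Babai, Nisan and Szegedy \cite{BNS} applied to the generalized inner product. Decoupling of different orders at different frequencies was used for local limit theorems by Berkowitz \cite{Ber} and by Sah and Sawhney \cite{SS}.

Section \ref{sec:pre} introduces the margin. The uniform bound is proved in Section \ref{sec:unif} and its sharpness in Section \ref{sec:sharp}. Section \ref{sec:orth} is devoted to the orthant.

\section{Preliminaries}\label{sec:pre}

Here we fix notation, relate the margin to solution sets, and recall three classical facts about polynomials.

\subsection{The margin of an $R_0$-pair}

Throughout, $n\ge2$ and $d\ge1$, and $|\cdot|$ is the Euclidean norm. For a nonempty closed convex set $K\subset\R^n$, put
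$$\Sol(K,P)=\{x\in K:\langle P(x),x'-x\rangle\ge0\ \ \forall x'\in K\}.$$
Let $\Po_d$ be the space of polynomial maps $\R^n\to\R^n$ of degree at most $d$. Let $\Hd_d$ be the subspace of maps that are homogeneous of degree $d$, with the norm $\|H\|=\max_{|x|=1}|H(x)|$. Its dimension $D$ is at most $n^{d+1}$.

Following \cite{Hieu}, $(K,P)$ is an \emph{$R_0$-pair} if $\Sol(K^\infty,P^\infty)=\{0\}$, where $K^\infty$ is the asymptotic cone of $K$ and $P^\infty$ is the leading term of $P$. The maps of degree $d$ with this property form the set $\Ri_0(K,d)$. The condition is automatic for bounded $K$, so we work with a closed convex cone $C\neq\{0\}$, which plays the role of $K^\infty$. With $C^*$ the dual cone, set
$$\Gamma(C)=\{(x,y)\in C\times C^*:\langle x,y\rangle=0\},\qquad
\Sigma(C)=\{H\in\Hd_d:\Sol(C,H)\ne\{0\}\}.$$
Then $x\in\Sol(C,P)$ if and only if $(x,P(x))\in\Gamma(C)$.

\begin{definition}
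The \emph{margin} of $H\in\Hd_d$ and its \emph{attainable margin} at radius $\sigma>0$ are
$$\mu(C,H)=\dist(H,\Sigma(C)),\qquad \mu_\sigma(C,H)=\max_{E\in\Hd_d,\ \|E\|\le\sigma}\mu(C,H+E).$$
\end{definition}

Since $\Sigma(C)$ is a cone containing $0$, we have
\begin{equation}\label{scale}
\mu_\sigma(C,0)\le\sigma,\qquad \mu_\sigma(C,H/a)=\mu_{a\sigma}(C,H)/a\quad(a>0).
\end{equation}
The next formula is of the familiar Eckart--Young type; compare \cite{DLR}.

\begin{lemma}\label{EY}
One has $\mu(C,H)=\min\{|H(x)-y|:(x,y)\in\Gamma(C),\ |x|=1\}$. In particular, $\Sigma(C)$ is closed, and
\begin{equation}\label{hom}
\mu(C,H)\,|x|^d\le|H(x)-y|\qquad\forall (x,y)\in\Gamma(C).
\end{equation}
\end{lemma}
\begin{proof}
The minimum exists because $\Gamma(C)$ is closed and the objective is coercive in $y$. If a unit vector $x$ belongs to $\Sol(C,H+E)$, then $y=(H+E)(x)$ satisfies $|H(x)-y|\le\|E\|$. Conversely, let $(x,y)\in\Gamma(C)$ and $|x|=1$. The map $E(z)=\langle x,z\rangle^d(y-H(x))$ has norm $|H(x)-y|$, and $x\in\Sol(C,H+E)$. This proves the formula. It shows that $\mu(C,H)=0$ only on $\Sigma(C)$, and \eqref{hom} follows by scaling.
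\end{proof}

Let $\mathcal B$ consist of the maps $Q\in\Po_{d-1}$ with $|Q(x)|\le\max\{1,|x|\}^{d-1}$ for all $x$. It is a bounded neighborhood of $0$ in $\Po_{d-1}$.

\begin{proposition}\label{size}
If $\mu=\mu(C,H)\in(0,1]$, then the largest norm of a point of $\bigcup_{Q\in\mathcal B}\Sol(C,H+Q)$ is $1/\mu$.
\end{proposition}
\begin{proof}
By \eqref{hom}, a solution $z$ with $|z|\ge1$ satisfies $\mu|z|^d\le|Q(z)|\le|z|^{d-1}$. For the converse, let $(x,y)$ attain the minimum in Lemma \ref{EY} and put $Q(z)=\langle x,z\rangle^{d-1}(y-H(x))/\mu$. Then $Q\in\mathcal B$ and $(H+Q)(x/\mu)=\mu^{-d}y$, so $x/\mu$ is a solution.
\end{proof}

\subsection{Polynomial inequalities and resultants}

We use the following results.
\begin{itemize}
\item \emph{Markov's inequality} \cite[Theorem 5.1.8]{BE}. A real univariate polynomial $p$ of degree at most $\Delta$ satisfies $\max_{[-1,1]}|p'|\le\Delta^2\max_{[-1,1]}|p|$.
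\item \emph{Kellogg's inequality} \cite{Kel}. If a real form $p$ of degree $d$ is bounded in absolute value by $1$ on the unit sphere, then $|\nabla p(x)|\le d|x|^{d-1}$. Hence $H\in\Hd_d$ is $d\|H\|$-Lipschitz on the unit ball. By iteration, the $n^d$ entries of the symmetric tensor of each component of $H$ have absolute value at most $\|H\|$.
\item \emph{The resultant} \cite[Chapter 3, Theorems 2.3 and 3.1]{CLO}. There is a nonzero real polynomial on $\Hd_d$, of degree $nd^{n-1}$, which vanishes on $\Sigma(\R^n)$.
\end{itemize}
A set is \emph{$t$-separated} if its points have mutual distances at least $t$. By comparing volumes, a $t$-separated subset of a ball of radius $r$ in an $m$-dimensional normed space has at most $(1+2r/t)^m$ points.

\begin{lemma}\label{porous}
Let $p\ne0$ be a polynomial of degree at most $\Delta$, where $\Delta\ge1$, on a finite-dimensional real normed space. Every closed ball of radius $r$ contains a point at distance at least $r/(4\Delta^4)$ from $p^{-1}(0)$.
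\end{lemma}
\begin{proof}
Take the center of the ball as the origin. Let $|p|$ attain its maximum $M>0$ over the ball at $x$, and put $\theta=1/(2\Delta^2)$ and $x'=(1-\theta)x$. Markov's inequality for $s\mapsto p(sx)$ gives $|p(x')|\ge M/2$. For a unit vector $w$, the polynomial $s\mapsto p(x'+s\theta rw)$ is bounded by $M$ on $[-1,1]$. By Markov's inequality again, it has no zero with $|s|<\theta$. Thus $x'$ is at distance at least $\theta^2r$ from $p^{-1}(0)$.
\end{proof}

\section{Genericity for arbitrary constraint sets}\label{sec:unif}

The bound in this section does not depend on the cone.

\begin{theorem}\label{unif}
For every closed convex cone $C\ne\{0\}$ in $\R^n$, every $H\in\Hd_d$ with $\|H\|\le1$, and every $\sigma\in(0,1]$,
$$\mu_\sigma(C,H)\ge\Big(\frac{\sigma}{(11d)^5}\Big)^{n-1}.$$
\end{theorem}
\begin{proof}
Let $\Lambda=\{(x,v)\in\Gamma(C):|x|=|v|=1\}$, and put
$$\mu'(G)=\inf\{|G(x)-sv|:(x,v)\in\Lambda,\ s\ge0\},$$
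with $\inf\emptyset=+\infty$. Separating the cases $y\ne0$ and $y=0$ in Lemma \ref{EY} gives
\begin{equation}\label{split}
\mu(C,G)\ge\min\{\mu'(G),\mu(\R^n,G)\}.
\end{equation}
Set $t=(\sigma/(1000d))^{n-1}$. We treat the two terms by two successive perturbations.

Let $\Lambda_t$ be a maximal $t$-separated subset of $\Lambda$ for the metric $\max\{|x-x'|,|v-v'|\}$. Consider the points $z=ax-bv$, where $(x,v)\in\Lambda_t$ and $a,b\in(1+t\mathbb Z)\cap[1,2]$. The metric projection $\Pi_C$ sends $z$ to $ax$. Both $\Pi_C$ and $\mathrm{Id}-\Pi_C$ are nonexpansive, and for unit vectors $x,x'$,
\begin{equation}\label{polar}
|ax-a'x'|^2=(a-a')^2+aa'|x-x'|^2.
\end{equation}
Hence distinct quadruples $(x,v,a,b)$ give points at distance at least $t$. All these points have norm less than $3$, and each of $a,b$ takes at least $1/t$ values. Therefore
\begin{equation}\label{cover}
\#\Lambda_t\le t^2(7/t)^n.
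\end{equation}

Let $w$ be uniformly distributed in the ball of radius $\sigma/2$ about $0$, and let $O$ be an independent Haar orthogonal matrix. Put $E(x)=|x|^dw$ for even $d$, and $E(x)=|w||x|^{d-1}Ox$ for odd $d$. Then $E\in\Hd_d$ and $\|E\|\le\sigma/2$. For each unit vector $x$, the vector $E(x)$ has the same distribution as $w$.

Suppose that $G=H+E$ satisfies $\mu'(G)<t$. Then $|G(x)-sv|<t$ for some $(x,v)\in\Lambda$ and $s\in[0,2]$. A point $(x',v')\in\Lambda_t$ within distance $t$ of $(x,v)$ satisfies
$$\dist(G(x'),\R v')\le t+2dt+2t\le5dt.$$
The points within distance $a$ of a line fill at most the fraction $n(a/r)^{n-1}$ of a ball of radius $r$. Indeed, they lie in a cylinder of radius $a$ and length $2r$, while the ball contains a double cone over an equatorial disk. By \eqref{cover} and $n7^n\le98^{n-1}$, the probability that $\mu'(G)<t$ is at most
$$n7^nt^{2-n}(10dt/\sigma)^{n-1}\le(980d/\sigma)^{n-1}t<1.$$
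So some $G_1$ satisfies $\|G_1-H\|\le\sigma/2$ and $\mu'(G_1)\ge t$.

The resultant has degree $\Delta=nd^{n-1}\le(2d)^{n-1}$. Lemma \ref{porous} gives $G_2$ with $\|G_2-G_1\|\le t/2$ and $\mu(\R^n,G_2)\ge t/(8\Delta^4)$. Then $\|G_2-H\|\le\sigma$ and $\mu'(G_2)\ge t/2$. By \eqref{split},
$$\mu(C,G_2)\ge\frac{t}{8\Delta^4}\ge\Big(\frac{\sigma}{128000\,d^5}\Big)^{n-1}.$$
It remains to note that $128000<11^5$.
\end{proof}

\begin{corollary}
For every nonempty closed convex set $K\subset\R^n$, the set $\Ri_0(K,d)$ is open and dense in $\Po_d$.
\end{corollary}
\begin{proof}
This set is $(\Hd_d\setminus\{0\})+\Po_{d-1}$ if $K$ is bounded, and $(\Hd_d\setminus\Sigma(K^\infty))+\Po_{d-1}$ otherwise. Apply Lemma \ref{EY} and Theorem \ref{unif}.
\end{proof}

\begin{remark}\label{fixed}
If $C$ is semi-algebraic, then $\Sigma(C)$ is semi-algebraic and nowhere dense, so it lies in the zero set of a nonzero polynomial. Lemma \ref{porous} then gives $\mu_\sigma(C,H)\ge c(C,d)\,\sigma$ with $c(C,d)>0$. A polyhedral cone that shows the exponent $n-1$ to be optimal for $n\ge3$ must therefore vary with $\sigma$.
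\end{remark}

\section{Sharpness on polyhedral cones}\label{sec:sharp}

We construct cones with many extreme rays, each of which satisfies all the complementarity conditions except one scalar equation. We then place the rays so that, for every small perturbation, one of these equations nearly holds.

\subsection{A family of cones}

Write points of $\R^n$ as $(x_0,u)$, with $u\in\R^{n-1}=(\R^q)^k$. Fix
$$0<\delta\le1,\qquad \eta=\delta^2/8,\qquad 0<s\le\delta/8,\qquad\gamma=(d+1)(k+1)^{(d+1)/2}.$$
Let $c_1,\dots,c_m$ be $\delta$-separated unit vectors in $\R^q$, and let $\tau_{ji}\in[0,\eta]$ for $j\le k$ and $i\le m$. Put
$$U_j=\{\sqrt{1-\tau_{ji}}\,c_i:i\le m\},\qquad U=U_1\times\dots\times U_k.$$
Let $C$ be the convex cone generated by $\{1\}\times U$. For $a\in\R$ and $b\in\R^{n-1}$, define
$$H(x_0,u)=x_0^{d-1}\big(ax_0+\langle b,u\rangle,\,-u\big).$$
For $E\in\Hd_d$, put
$$e_E(u)=\langle E(1,u),(1,u)\rangle,\qquad f_E(u)=a+\langle b,u\rangle-|u|^2+e_E(u).$$
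Homogeneity and Kellogg's inequality give
\begin{equation}\label{ebound}
|E(1,u)|,\ |e_E(u)|,\ |\nabla e_E(u)|\le\gamma\|E\|\qquad\text{for }|u|^2\le k.
\end{equation}
For $t>0$, fix a maximal $(t/\gamma)$-separated subset $\mathcal N_t$ of $\{E:\|E\|\le s/\gamma\}$. It does not depend on the numbers $\tau_{ji}$, and $\#\mathcal N_t\le(1+2s/t)^D$.

\begin{lemma}\label{rays}
\begin{description}
\item[\rm(a)] If $\|E\|\le s/\gamma$, then $\mu(C,H+E)\le\min_U|f_E|$.
\item[\rm(b)] If $\min_U|f_E|\le t$ for all $E\in\mathcal N_t$, then $\mu_{s/\gamma}(C,H)\le2t$.
\end{description}
\end{lemma}
\begin{proof}
Let $v\ne v'$ belong to one set $U_j$, and put $r=|v-v'|$. By \eqref{polar}, $r\ge\delta/2$, so $\eta\le r^2/2$ and $s\le r/4$. Whenever $|\tilde v-v|\le s$, we get
\begin{equation}\label{normal}
\langle\tilde v,v-v'\rangle\ge\tfrac12(|v|^2-|v'|^2+r^2)-sr\ge\tfrac14r^2-sr\ge0.
\end{equation}
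Take $u\in U$ and $x=(1,u)$, and write $(H+E)(x)=(g,-w)$. Then $|w-u|\le s$ by \eqref{ebound}. Applying \eqref{normal} in each factor, we obtain $\langle w,u-u'\rangle\ge0$ for all $u'\in U$. Thus $y=(\langle w,u\rangle,-w)$ satisfies $(x,y)\in\Gamma(C)$. Since $(H+E)(x)-y=(f_E(u),0)$ and $|x|\ge1$, assertion (a) follows from \eqref{hom}.

Changing $E$ by at most $t/\gamma$ changes $f_E$ on $U$ by at most $t$. Hence (b) follows from (a).
\end{proof}

\subsection{The optimal exponent}

\begin{theorem}\label{sharp}
For each $d$ there is a constant $A_d$ with the following property. For all $n\ge2$ and $\sigma\in(0,1/2]$, there are a polyhedral cone $C\ne\{0\}$ in $\R^n$ and $H\in\Hd_d$ with $\|H\|\le1$ such that
$$\mu_\sigma(C,H)\le(A_d\sigma)^{n-1}\log(1/\sigma).$$
\end{theorem}
\begin{proof}
Take $k=1$, $q=n-1$, $s=2\gamma\sigma$ and $A_d=2^{d+12}\gamma$. If $n=2$ or $s>1/1600$, then the asserted bound is at least $\sigma$, and $H=0$ suffices by \eqref{scale}. So assume that $n\ge3$ and $s\le1/1600$. Put
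$$\delta=160s,\qquad \kappa=3\delta\le3/10,\qquad a=1,\qquad b=(4s,0,\dots,0).$$
Let $\{c_i\}$ be a maximal $\delta$-separated subset of the unit sphere of $\R^{n-1}$. Choose the numbers $\tau_{1i}$ independently and uniformly in $[0,\eta]$.

Fix $E$ with $\|E\|\le s/\gamma$. The function $\psi(u)=4su_1+e_E(u)$ is $5s$-Lipschitz on the unit ball. The value of $f_E$ at the $i$-th point of $U$ is $\varphi_i(\tau_{1i})$, where
$$\varphi_i(\tau)=\tau+\psi(\sqrt{1-\tau}\,c_i).$$
This function is $2$-Lipschitz on $[0,\eta]$. Call $i$ \emph{good} if $|\psi(c_i)+\eta/2|\le\eta/4$. In that case $\varphi_i(0)<0$ and $\varphi_i(\eta)\ge\eta/4-5s\eta>0$, so $\varphi_i$ has a zero in $[0,\eta]$.

We claim that at least $\kappa^{3-n}$ indices are good. For a unit vector $v\in\R^{n-2}$, consider the arc $\{(r,\sqrt{1-r^2}\,v):|r|\le1/2\}$. At its two ends, $\psi\le-s$ and $\psi\ge s$. Since $\eta/2=1600s^2\le s$, the arc contains a point $z_v$ with $\psi(z_v)=-\eta/2$. Some $c_i$ lies within $\delta$ of $z_v$, and this $i$ is good because $5s\delta=\eta/4$. If $|v-v'|\ge\kappa$, then \eqref{polar} gives $|z_v-z_{v'}|\ge\sqrt3\kappa/2>2\delta$, so the corresponding indices differ. Finally, a maximal $\kappa$-separated subset of the unit sphere of $\R^{n-2}$ has at least $\kappa^{3-n}$ points, since the balls of radius $\kappa$ about their projections cover the unit ball of $\R^{n-3}$. This proves the claim.

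Put $t=nD\kappa^{n-1}\log(1/\kappa)\ge\kappa^{n-1}$. We show that $\mu_{s/\gamma}(C,H)\le2t$ for some choice of the $\tau_{1i}$. If $t>\eta$, then $|\varphi_i|\le2\eta<2t$ on $[0,\eta]$ for every good $i$. So every choice works, by Lemma \ref{rays}(a).

If $t\le\eta$, then each good $i$ satisfies $|\varphi_i(\tau_{1i})|\le t$ with probability at least $t/(2\eta)=36t/\kappa^2$. By independence,
$$\Pr\big(\min_U|f_E|>t\big)\le\exp(-36t\kappa^{1-n})=\kappa^{36nD}.$$
Since $t+2s\le1$, we have $\#\mathcal N_t\le t^{-D}\le\kappa^{-nD}$. A union bound shows that the hypothesis of Lemma \ref{rays}(b) holds with positive probability.

Now $\|H\|\le2$, and \eqref{scale} gives $\mu_\sigma(C,H/2)\le t$. We have $nD\le n^{d+2}\le2^{(d+2)(n-1)}$ and $\sigma\le\kappa=960\gamma\sigma$. Hence $t\le(A_d\sigma)^{n-1}\log(1/\sigma)$, and $H/2$ is the required map.
\end{proof}

\begin{remark}
With $\sigma=1/(4A_d)$ and $n$ large, we obtain a ball whose radius is independent of $n$ and on which the margin is at most $2^{-n}$. We do not know whether the logarithm in Theorem \ref{sharp} can be removed in general.
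\end{remark}

\subsection{Cones with few facets}

The preceding cones have exponentially many generators. For fixed $d$, exponentially small margins also occur with polynomially many constraints.

\begin{theorem}\label{few}
For every odd $n\ge3$ and every $d\ge1$, there are a full-dimensional polyhedral cone $C\subset\R^n$ with at most $400n^{d+5}$ facets and $H\in\Hd_d$ with $\|H\|\le1$ such that $\mu_\sigma(C,H)\le2^{-n}$ for $\sigma=n^{-30d}$.
\end{theorem}
\begin{proof}
Write $n=2k+1$, and take
$$q=2,\quad R=1600k^3D,\quad m=4R,\quad\delta=4/m,\quad s=\eta/8,\quad t=4^{-k}\eta,\quad a=k-\eta/2,\quad b=0.$$
Let $c_1,\dots,c_m$ be equally spaced on the unit circle. They are $\delta$-separated. The cone $C$ is a cone over a product of $k$ polygons, so it has at most $km\le400n^{d+5}$ facets. Choose the $\tau_{ji}$ independently, uniformly in $[0,\eta]$ for $j=1$ and uniformly in $[0,\eta/(4k)]$ for $j\ge2$.

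Fix $E$ with $\|E\|\le s/\gamma$. At the point $u\in U$ with indices $(i_1,\dots,i_k)$,
$$f_E(u)=\tau_{1i_1}+\dots+\tau_{ki_k}-\eta/2+e_E(u).$$
By \eqref{ebound}, the derivative of this expression in each $\tau_{ji_j}$ lies in $[1/2,2]$. The expression is negative for $\tau_{1i_1}=0$ and positive for $\tau_{1i_1}=\eta$. Hence the event $|f_E(u)|\le t$ has probability at least $t/(2\eta)=4^{-k}/2$. Conditionally on all the variables except one $\tau_{ji_j}$, its probability is at most $4t\cdot4k/\eta=16k4^{-k}$.

Two distinct points of $U$ have indices $i_j\ne i'_j$ for some $j$. Their events are conditionally independent given all the variables except $\tau_{ji_j}$ and $\tau_{ji'_j}$. So both occur with probability at most $(16k4^{-k})^2$.

Partition $\{1,\dots,m\}$ into $R$ sets of size four. For one such set, consider the $4^k$ points of $U$ whose indices all lie in it, and let $Z$ count those with $|f_E(u)|\le t$. Then $\Ex Z\ge1/2$ and $\Ex Z^2\le16k+256k^2\le272k^2$. The Cauchy--Schwarz inequality gives $\Pr(Z>0)\ge1/(1088k^2)$. The $R$ counts are independent, so
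$$\Pr\big(\min_U|f_E|>t\big)\le\exp\big(-R/(1088k^2)\big)<4^{-kD}.$$
On the other hand, $\#\mathcal N_t\le(1+4^{k-1})^D\le4^{kD}$. By Lemma \ref{rays}(b), some choice of the $\tau_{ji}$ gives $\mu_{s/\gamma}(C,H)\le2t\le2^{-n}$.

Finally, $\|H\|\le k$. Since $m\le800n^{d+4}$ and $n\ge3$, we have $s/(\gamma k)=1/(4m^2\gamma k)\ge n^{-30d}$. By \eqref{scale}, the map $H/k$ has the required properties.
\end{proof}

\section{The nonnegative orthant}\label{sec:orth}

The examples of Section \ref{sec:sharp} use cones with more free parameters than the perturbation has. The orthant has no such parameters, so we build the example into the map. The construction is explicit.

\begin{theorem}\label{orth}
Let $n\ge2$, $d\ge1$ and $2^{-n^{1/4}}\le\sigma\le n^{-15d}$. There is $H\in\Hd_d$ with $\|H\|\le1$ such that
$$\mu_\sigma(\R^n_+,H)\le\sigma^{(\log_2n)/(200d)}.$$
\end{theorem}

The constants are not optimized, and the statement is of interest for fixed $d$ as $n\to\infty$.

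Our map will have $2^{n-1}$ rays that satisfy all the complementarity conditions except one equation. The residual of that equation is a function on $\{0,1\}^{n-1}$. A perturbation of size $\sigma$ can erase any linear coefficient of this function that is much smaller than $\sigma$. We therefore obtain the small coefficients as products of larger entries, in terms of higher degree, where the perturbation changes them only by a small relative amount.

Until the proof of Theorem \ref{orth}, let $k,\ell$ be positive integers such that
\begin{equation}\label{param}
4\cdot16^k\ell^2\le n,\qquad \rho:=2^{-\ell}\le\frac1{8n^2}.
\end{equation}
In particular, $n\ge64$ and $16^k\rho\le1$. Put $R=4^{k+1}(k+1)\ell$ and $\lambda=1/(4\rho)$.

\subsection{A polynomial on the discrete cube}

For $0\le j<k\ell$, write $j=(k_j-1)\ell+\ell_j$ with $1\le k_j\le k$ and $0\le\ell_j<\ell$. Consider the triples
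$$(j,r,p),\qquad 0\le j<k\ell,\quad1\le r\le R,\quad1\le p\le k_j.$$
For fixed $(j,r)$ they form a \emph{chain}, and for fixed $(j,p)$ they form a \emph{layer}. Since $4(k+1)k^2\le3\cdot4^k$, their number is at most $k^2\ell R\le3\cdot16^k\ell^2\le n-1$. Add further indices to obtain a set $I$ with $n-1$ elements.

Define $a\in\R^I$ and a linear map $S:\R^I\to\R^I$ by
$$a_{(j,r,1)}=2^{-\ell_j},\qquad(Su)_{(j,r,p)}=u_{(j,r,p+1)}\quad(p<k_j),$$
all other coordinates of $a$ and $Su$ being zero. Put $\theta=\frac12\sum_\alpha a_\alpha$. For $z\in\{0,1\}^I$, the triangular system
\begin{equation}\label{chain}
u_\alpha=z_\alpha\big(1+\rho(Su)_\alpha\big),\qquad\alpha\in I,
\end{equation}
has a unique solution $u^0(z)$, and $u^0(z)\ge0$. Set
\begin{equation}\label{F0}
F_0(z)=\langle a,u^0(z)\rangle-\theta
=\sum_{j,r}2^{-\ell_j}\sum_{p=1}^{k_j}\rho^{p-1}z_{(j,r,1)}\cdots z_{(j,r,p)}-\theta.
\end{equation}
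The product of all the variables of the chain $(j,r)$ has coefficient $2^{-j}$.

Every complex function on a discrete cube has a unique expansion $h=\sum_Th_Tz^T$, where $z^T=\prod_{\alpha\in T}z_\alpha$. For $\nu\ge1$, put
$$\|h\|_{(\nu)}=\sum_T|h_T|\,\nu^{\#T}.$$
This norm dominates $\max|h|$. It is submultiplicative because $z^Tz^{T'}=z^{T\cup T'}$.

\begin{lemma}\label{cube}
If $h:\{0,1\}^I\to\R$ satisfies $\|h\|_{(\lambda)}\le\rho$, then $\min|F_0+h|\le\rho^{(k-1)/2}$.
\end{lemma}
\begin{proof}
Let $F=F_0+h$, let $z$ be uniformly distributed on the cube, and put $\chi(\xi)=\Ex e^{\ii\xi F(z)}$. We first prove that
\begin{equation}\label{decay}
|\chi(\xi)|\le e\rho^{k+1}\qquad\text{for }1\le|\xi|\le\rho^{-k}.
\end{equation}
Choose $j<k\ell$ with $2^j\le|\xi|\le2^{j+1}$, and write $m=k_j$. Then $|\xi|\le\rho^{-m}$. For $p\le m$, let $X_p^0,X_p^1\in\{0,1\}^R$ be independent copies of the variables in the layer $(j,p)$. Let $z'$ denote the variables outside these $m$ layers. For a function $g$ on the cube, define a function on the enlarged cube by
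$$\partial g=\sum_{\omega\in\{0,1\}^m}(-1)^{\omega_1+\dots+\omega_m}g(X_1^{\omega_1},\dots,X_m^{\omega_m},z').$$
For independent $X,Y$, an independent copy $X'$ of $X$, and real $\phi$, the Cauchy--Schwarz inequality gives
$|\Ex e^{\ii\phi(X,Y)}|^2\le\Ex e^{\ii(\phi(X,Y)-\phi(X',Y))}$.
Applying this once to each layer, we obtain
\begin{equation}\label{CS}
|\chi(\xi)|^{2^m}\le\big|\Ex\, e^{\ii\xi\partial F_0}e^{\ii\xi\partial h}\big|.
\end{equation}

The operator $\partial$ annihilates every monomial that misses one of the $m$ layers. Any other monomial has degree at least $m$, and is sent to a signed sum of $2^m$ monomials of the same degree. Consequently,
$$\partial F_0=2^{-j}\sum_{r=1}^RY_r,\qquad Y_r=\prod_{p=1}^m(X^0_{p,r}-X^1_{p,r}),$$
and
$$\|\xi\,\partial h\|_{(2)}\le\rho^{-m}\,2^m(2/\lambda)^m\|h\|_{(\lambda)}\le16^m\rho\le1.$$
By submultiplicativity, $\|e^{\ii\xi\partial h}\|_{(2)}\le e$.

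Each $Y_r$ takes the values $1$ and $-1$ with probability $2^{-m-1}$ each, and is zero otherwise. With $\zeta=2^{-j}\xi$, we have $1\le|\zeta|\le2$, and so
$$0\le\Ex e^{\ii\zeta Y_r}=1-2^{-m}(1-\cos\zeta)\le\vartheta:=1-2^{-k-2}.$$
The variables of distinct chains are independent, and a monomial $W$ of degree $w$ on the enlarged cube involves at most $w$ chains. Since $\vartheta\ge1/2$, it follows that
$$|\Ex\,e^{\ii\xi\partial F_0}W|\le\vartheta^{R-w}\le2^w\vartheta^R.$$
Expanding $e^{\ii\xi\partial h}$ into monomials, we bound the right side of \eqref{CS} by $e\vartheta^R\le\exp(1-2^{-k-2}R)$. As $m\le k$, this yields
$$|\chi(\xi)|\le\exp(1-4^{-k-1}R)=e^{1-(k+1)\ell}\le e\rho^{k+1},$$
which is \eqref{decay}.

Next let $|\xi|\le1$, and put $L(z)=\sum_\alpha a_\alpha(z_\alpha-\frac12)$. By \eqref{F0}, the difference $F_0-L$ consists of at most $n-1$ monomials with coefficients in $[0,\rho]$. Hence $|F-L|\le n\rho$, and $\chi(\xi)$ differs by at most $n\rho$ from
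$$\Ex e^{\ii\xi L}=\prod_\alpha\cos(\xi a_\alpha/2)\ge0.$$
Since $|L|\le n/2$, this last quantity is at least $\cos(1/2)\ge7/8$ when $|\xi|\le1/n$.

We combine the two ranges by Fej\'er's identity: with $N=\rho^{-k}$ and $y\neq0$,
$$\int_{-N}^N\Big(1-\frac{|\xi|}N\Big)e^{\ii\xi y}\,d\xi=\frac{4\sin^2(Ny/2)}{Ny^2}.$$
We may assume that $t=\min|F|$ is positive. Substitute $y=F(z)$ and take expectations. The weight is at least $1/2$ on $[-1,1]$, so \eqref{decay} and \eqref{param} give
$$\frac4{Nt^2}\ge\int_{-N}^N\Big(1-\frac{|\xi|}N\Big)\operatorname{Re}\chi(\xi)\,d\xi
\ge\frac7{8n}-2n\rho-2e\rho\ge\frac1{2n}.$$
Therefore $t^2\le8n\rho^k\le\rho^{k-1}$.
\end{proof}

\subsection{The complementarity problem}

Identify $\R^n$ with $\R\times\R^I$, let $\mathbf 1\in\R^I$ be the vector of ones, and define
$$H(x_0,u)=x_0^{d-1}\big(\langle a,u\rangle-\theta x_0,\ \ x_0\mathbf 1+\rho Su-u\big).$$
Then $\|H\|\le\theta+|a|+|\mathbf 1|+2\le n/2+2\sqrt n+2\le n$.

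\begin{proposition}\label{embed}
If $E\in\Hd_d$ and $\|E\|\le n\rho^{5d}$, then $\mu(\R^n_+,H+E)\le\rho^{(k-1)/2}$.
\end{proposition}
\begin{proof}
Write $E=(E_0,(E_\alpha)_{\alpha\in I})$ and $\beta=d(n/\rho)^d\|E\|$. Since $\rho^{4d-2}\le(8n^2)^{-2d}$, we have $\beta\le\rho^2/n$. We solve the perturbed version of \eqref{chain} for all $z$ at once.

Let $\mathcal U$ be the set of families $u=(u_\alpha)_{\alpha\in I}$ of real functions on $\{0,1\}^I$ such that $\|u\|_*:=\max_\alpha\|u_\alpha\|_{(\lambda)}\le1/\rho$. Each component $E_i$ is a sum of $n^d$ products of $d$ coordinates, with coefficients of absolute value at most $\|E\|$. For $u,u'\in\mathcal U$, submultiplicativity gives
\begin{equation}\label{alg}
\|E_i(1,u)\|_{(\lambda)}\le\beta,\qquad\|E_i(1,u)-E_i(1,u')\|_{(\lambda)}\le\rho\beta\|u-u'\|_*.
\end{equation}
Define
$$\Phi(u)_\alpha=z_\alpha w_\alpha(u),\qquad w_\alpha(u)=1+\rho(Su)_\alpha+E_\alpha(1,u).$$
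We have $\|z_\alpha\|_{(\lambda)}=\lambda=1/(4\rho)$. By \eqref{alg}, $\|\Phi(u)\|_*\le\lambda(2+\beta)\le1/\rho$, and $\Phi$ has Lipschitz constant at most $(1+\beta)/4\le1/2$ on $\mathcal U$. Thus $\Phi$ has a fixed point $u\in\mathcal U$. For $E=0$, the fixed point is $u^0$. Subtracting the two fixed point equations gives $\|u-u^0\|_*\le\frac14\|u-u^0\|_*+\lambda\beta$, that is,
\begin{equation}\label{close}
\|u-u^0\|_*\le\beta/(3\rho).
\end{equation}
Since $u^0\ge0$, it follows that $w_\alpha(u)\ge1-\beta/3-\beta>0$ at every point of the cube.

Fix $z$, and put $x=(1,u(z))$ and $G=H+E$. For $\alpha\in I$, with $w_\alpha$ the value of $w_\alpha(u)$ at $z$,
$$x_\alpha=z_\alpha w_\alpha\ge0,\qquad G_\alpha(x)=(1-z_\alpha)w_\alpha\ge0,\qquad x_\alpha G_\alpha(x)=0.$$
Hence $y=(0,(G_\alpha(x))_{\alpha\in I})$ satisfies $(x,y)\in\Gamma(\R^n_+)$. As $|x|\ge1$, inequality \eqref{hom} gives
$$\mu(\R^n_+,G)\le|G_0(x)|=|F_0(z)+h(z)|,\qquad h:=\langle a,u-u^0\rangle+E_0(1,u).$$
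By \eqref{alg} and \eqref{close}, $\|h\|_{(\lambda)}\le(n-1)\beta/(3\rho)+\beta\le n\beta/\rho\le\rho$. Since $z$ was arbitrary, Lemma \ref{cube} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{orth}]
The hypothesis implies $n^{1/4}\ge15\log_2n$, and hence $n\ge2^{32}$. Put
$$\ell=\Big\lfloor\frac{\log_2(1/\sigma)}{5d}\Big\rfloor,\qquad k=\Big\lfloor\frac{\log_2n}8\Big\rfloor.$$
Then $3\log_2n-1\le\ell\le n^{1/4}/5$ and $16^k\le\sqrt n$, so \eqref{param} holds. Moreover,
$$\sigma\le\rho^{5d},\qquad\rho\le\sigma^{1/(6d)},\qquad\frac{k-1}2\ge\frac{\log_2n}{32}.$$
The map $H/n$ has norm at most one. By \eqref{scale} and Proposition \ref{embed},
\[\mu_\sigma(\R^n_+,H/n)\le\rho^{(k-1)/2}\le\sigma^{(\log_2n)/(200d)}.\qedhere\]
\end{proof}

\begin{corollary}
Fix $d\ge1$. For all sufficiently large $n$, there is $H\in\Hd_d$ with $\|H\|\le1$ such that every $G\in\Hd_d$ with $\|G-H\|\le n^{-15d}$ has the following properties:
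\begin{description}
\item[\rm(a)] $G$ lies within $n^{-(\log_2n)/14}$ of a map that is not $R_0$ on $\R^n_+$;
\item[\rm(b)] for some $Q\in\mathcal B$, the set $\Sol(\R^n_+,G+Q)$ contains a point of norm at least $n^{(\log_2n)/14}$.
\end{description}
\end{corollary}
\begin{proof}
Assertion (a) is Theorem \ref{orth} with $\sigma=n^{-15d}$, since $15/200>1/14$. If $G$ has positive margin, then (b) follows from Proposition \ref{size}. Otherwise $\Sol(\R^n_+,G)$ is unbounded, and we take $Q=0$.
\end{proof}

\begin{remark}
For $d=1$, the corollary gives a ball of $n\times n$ matrices, of radius $n^{-15}$ in the operator norm, on which the condition number $1/\mu$ is everywhere superpolynomial in $n$. So the polynomial smoothed bounds for linear equations and inequalities \cite{AB,DST,SST} have no counterpart for this condition number of the linear complementarity problem.
\end{remark}

\begin{remark}
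We have not determined the exact order of the worst attainable margin on the orthant. For fixed $d$ and $\sigma=n^{-15d}$, Theorems \ref{unif} and \ref{orth} place it between $n^{-O(n)}$ and $n^{-\Omega(\log n)}$. By Remark \ref{fixed}, some lower bound on $\sigma$ in terms of $n$ is necessary in Theorem \ref{orth}.
\end{remark}

\end{document}
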